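\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\W{\mathcal{W}_*}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\rh{\widehat r}

\begin{document}
\title{\bf How Many Examples Does Multi-Epoch Training Need\\ to Reach Zero Risk?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-pass stochastic gradient descent (SGD) for non-convex least squares when the population risk is smooth, has minimum value zero, and satisfies the Polyak-\L ojasiewicz (PL) condition. Xu, Qian, Li and Jin gave an excess risk bound of $\widetilde O(1/n^2)$ for $n$ examples, under a sparsity assumption on the residuals. We show that there is no statistical error term at all. Once $n$ passes a threshold that does not depend on the target accuracy, SGD on the same $n$ examples converges linearly, with high probability, to an exact minimizer of the population risk. This holds for every continuously differentiable model with bounded gradient. It needs neither sparsity nor a PL condition on the empirical risk, and the threshold is dimension-free when the gradient of the model is Lipschitz. For constant learning rate and confidence, we show that the threshold and the range of learning rates are both optimal up to universal constants. One-pass SGD, in contrast, can need a number of examples that grows without bound as the target error decreases.
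\end{abstract}

\section{Introduction}
Given independent examples $\cS=\{\z_1,\dots,\z_n\}$ from a distribution $\cP$, a model is usually trained by approximately solving
\begin{align}\label{eq:erm}
\min_{\w\in\R^d}F_\cS(\w):=\frac1n\sum_{i=1}^n\ell(\w;\z_i),
\end{align}
where $\ell$ is a non-negative loss. The standard method is stochastic gradient descent (SGD). At step $t$ it takes an index $i_t$ and a learning rate $\eta_t$, and sets
\begin{align}\label{eq:sgd}
\w_{t+1}=\w_t-\eta_t\nabla\ell(\w_t;\z_{i_t}).
\end{align}
The output is judged by the {\bf population risk} $F(\w):=\E_{\z\sim\cP}[\ell(\w;\z)]$, or by the {\bf excess risk} $F(\w)-F_*$, where $F_*=\min F$. During the first epoch every example is fresh, so SGD acts directly on $F$. Later epochs reuse the data, and progress on (\ref{eq:erm}) need not be progress on $F$.

\citet{xu2021} studied these later epochs for the non-convex squared loss, with $F_*=0$ and with $F$ smooth and satisfying the Polyak-\L ojasiewicz (PL) condition. Assuming that the vector of training residuals is approximately sparse, their main theorem gives excess risk $\widetilde O(1/n^2)$ after $\widetilde O(n)$ epochs, and their bound does not improve with further training. Subsequent work reaches the same order for general smooth losses with $F_*=O(1/n)$. \citet{li2021} use uniform convergence of gradients and need $n=\Omega(d)$, while \citet{zhu2024} obtain dimension-free bounds by algorithmic stability. When $F_*=0$, however, there is a stronger benchmark than $1/n^2$. SGD converges linearly under interpolation \citep{bassily2018,vaswani2019}, and applying this fact to fresh examples shows that a \emph{single} epoch with a constant learning rate already has risk $e^{-\Omega(n)}$; see also \citet{zhang2019}. So in this regime a polynomial bound does not show that later epochs help.

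Vanishing risk from a fixed sample is known under additional structure. It is classical for noiseless linear regression, and \citet{kovacevic2026} prove it for full-batch gradient descent in a Gaussian single-index model with $n=\Omega(d)$. The closest general result we know is that of \citet{lei2021}, who bound the risk under interpolation by a multiple of the optimization error. They assume that the \emph{empirical} risk satisfies the PL condition, which does not follow from the same condition on $F$. This leaves the following question:
\begin{center}
\bf If only the population risk is well behaved, how far can a fixed sample take SGD?
\end{center}
We show that it takes SGD to zero risk, and we determine how large the sample must be. Let $\mu$ and $L$ be the PL and smoothness constants of $F$, and let $G$ bound the gradient of the model. For SGD with the best constant learning rate, the worst-case number of examples needed to have $F(\w_t)\to0$ with probability $3/4$ is
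\begin{align}\label{eq:threshold}
\Theta\left(\frac{LG^2}{\mu^2}\log\frac R\rho+\frac{G^2}{\mu}\log\frac{G^2}{\mu}\right).
\end{align}
Here $R$ measures the initial error, and $\rho$ is a radius within which the model is nearly linear around its minimizers. Above the threshold the convergence is linear. With a suitable schedule, $K$ epochs give risk $e^{-\Omega(Kn\mu/G^2)}$, and in the worst case SGD with $Kn$ fresh examples has an exponent of the same order.

The reason is that the PL condition and the gradient bound force the gradients of the model at any minimizer to span at most $G^2/\mu$ dimensions. This subspace varies with the minimizer. But the first tenth of the first epoch already determines, up to a small error, which minimizer SGD will approach. The remaining examples are independent of that choice, and they suffice to control the population risk in a whole neighborhood of it.

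Several ingredients come from earlier work. The spectral gap at minimizers of a $C^2$ PL function is due to \citet{rebjock2024}, and the rank of the model gradients is used as a local sample size by \citet{zhang2024}. Our local contraction and stopping argument follow the ``aiming'' analysis of \citet{liu2023}, which treats unbiased gradients of the objective. Potentials that add a distance to a residual norm appear in \citet{oymak2019}. One of our lower bounds records the sample in the iterate, an idea used in convex optimization by \citet{amir2021} and \citet{vansover2025}.

\section{Preliminaries and Notations}
An example is a pair $\z=(\x,y)$, and $f(\w;\x)\in\R$ is a measurable prediction function. The residual and the loss are
\[
r(\w;\z):=f(\w;\x)-y,\qquad \ell(\w;\z):=\tfrac12r(\w;\z)^2 .
\]
Gradients are taken in $\w$, the norm $\|\cdot\|$ is Euclidean, and $B(\ba,\rho)$ is a closed ball. For a function $h$ of an example we write $\|h\|_\cP^2=\E_\z[h(\z)^2]$ and $\|h\|_\cS^2=\frac1n\sum_ih(\z_i)^2$.

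\begin{ass}\label{ass:1}
There are constants $G,L,\mu>0$ such that:
\begin{itemize}
\item[(i)] for every $\x$, the function $f(\cdot;\x)$ is continuously differentiable and $\|\nabla f(\w;\x)\|\le G$;
\item[(ii)] $\nabla F$ is $L$-Lipschitz;
\item[(iii)] the set $\W:=\{\w:F(\w)=0\}$ is non-empty, and $\|\nabla F(\w)\|^2\ge2\mu F(\w)$ for all $\w$.
\end{itemize}
\end{ass}
These are the conditions of \citet{xu2021}, with continuity of $\nabla f$ added and with two conditions removed: sparsity, and a uniform bound on $|y|+|f|$. The latter has to be removed if the conditions are to hold on all of $\R^d$. Indeed, (ii) and (iii) give $F(\w+\nabla F(\w)/L)\ge(1+\mu/L)F(\w)$, so a bounded $F$ would vanish identically.

We fix an initial point with $F(\w_0)>0$ and define
\[
\kappa:=G^2/\mu,\qquad \Delta(\w):=\mathrm{dist}(\w,\W),\qquad \phi(\w):=\sqrt{2F(\w)/\mu}.
\]
Throughout, $R$ is a number with $R\ge\phi(\w_0)$, and $\bar\w$ is the lexicographically first point of $\W$ nearest to $\w$.

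We record two consequences of Assumption~\ref{ass:1}. First, for almost every $\z$ the residual vanishes on a countable dense subset of $\W$, and hence on all of $\W$. We discard the exceptional null set. Then
\begin{align}\label{eq:self}
|r(\w;\z)|\le G\Delta(\w),\qquad \E_\z[\nabla\ell(\w;\z)]=\nabla F(\w),\qquad \E_\z\|\nabla\ell(\w;\z)\|^2\le2G^2F(\w),
\end{align}
where the identity follows by dominated convergence. Second,
\begin{align}\label{eq:qg}
\frac\mu2\Delta(\w)^2\le F(\w)\le\frac L2\Delta(\w)^2 .
\end{align}
The upper bound follows from smoothness. The lower bound, which says $\Delta\le\phi$, is the usual quadratic growth property \citep{karimi2016}: along the gradient flow of $F$, the function $\phi$ decreases to zero at rate $\|\nabla F\|^2/(\mu\phi)\ge\|\nabla F\|$, so the flow from $\w$ converges to $\W$ along a path of length at most $\phi(\w)$. By (\ref{eq:self}) and (\ref{eq:qg}) we have $\mu\le L$ and $\kappa\ge1$.

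The next definition quantifies the continuity of $\nabla f$.
\begin{definition}[Admissible radius]\label{def:rho}
For $D\in[R,\infty]$ and $\rho\in(0,R]$, let
\[
\omega(\x):=\sup\left\{\|\nabla f(\bu;\x)-\nabla f(\bv;\x)\|:\ \bu,\bv\in B(\ba,\rho),\ \ba\in\W,\ \|\ba-\w_0\|\le D\right\}.
\]
We call $\rho$ \emph{$D$-admissible} if $\|\omega\|_\cP\le\sqrt\mu/32$.
\end{definition}
For finite $D$ an admissible radius always exists, so this is not a further assumption. To see this, note that $\omega\le2G$, and that $\omega(\x)\to0$ as $\rho\to0$ by uniform continuity of $\nabla f(\cdot;\x)$ on $B(\w_0,D+R)$. Dominated convergence gives $\|\omega\|_\cP\to0$. If $\nabla f(\cdot;\x)$ is $H$-Lipschitz for all $\x$, then $\rho=\min\{R,\sqrt\mu/(64H)\}$ is $D$-admissible for every $D$, in every dimension.

We use the sampling scheme of \citet{xu2021}. The first epoch visits every example once, so we may label the examples so that $i_t=t+1$ for $0\le t<n$. For $t\ge n$, the indices $i_t$ are uniform on $\{1,\dots,n\}$ and independent of each other and of $\cS$. Other orders are treated in the Appendix.

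\section{Main Results}\label{sec:main}
We begin with the first epoch. The risk bound in part (a) below is the known interpolation bound \citep{bassily2018}. The second inequality in (a) controls how far the iterates can still move. Parts (b) and (c) limit what one epoch can achieve.

\begin{thm}[First Epoch]\label{thm:first}
Let Assumption~\ref{ass:1} hold. In (a) and (b), let $\eta_t=\eta\le\mu/(LG^2)$ for $t<n$.
\begin{itemize}
\item[(a)] For $0\le k\le t\le n$,
\begin{align}\label{eq:first}
\E[F(\w_t)]\le e^{-\eta\mu t}F(\w_0),\qquad \E\big[\|\w_t-\bar\w_k\|+3\phi(\w_t)\big]\le4Re^{-\eta\mu k/2}.
\end{align}
\item[(b)] Almost surely, $F(\w_n)\ge\frac\mu L(1-\eta G^2)^{2n}F(\w_0)$.
\item[(c)] If $\kappa\ge4$, there is a problem satisfying Assumption~\ref{ass:1} with the following property. For any $t$ and $\delta\in(0,1)$, SGD run on $t$ fresh examples has $F(\w_t)\ge\delta e^{-t/(\lfloor\kappa\rfloor-3)}F(\w_0)$ with probability at least $1-\delta$. This holds even if each learning rate depends on the current and past examples.
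\end{itemize}
\end{thm}

After the first epoch the iterates depend on all the data, so we need an estimate that is uniform over a region. For $\ba\in\W$, define
\[
\Omega(\ba):=\{\w:\|\w-\ba\|+\Delta(\w)\le\rho\}.
\]
If $\w\in\Omega(\ba)$, then both $\w$ and $\bar\w$ lie in $B(\ba,\rho)$. The following comparison of the two risks has no additive error.

\begin{thm}\label{thm:key}
Let Assumption~\ref{ass:1} hold and let $\rho$ be $D$-admissible. Let $m\le n/10$, and let $\ba\in\W$ be a measurable function of $\z_1,\dots,\z_m$. With probability at least $1-2\kappa e^{-n/(2048\kappa)}-\Pr(\|\ba-\w_0\|>D)$, we have $\|\ba-\w_0\|\le D$,
\begin{align}\label{eq:key}
\|\omega\|_\cS\le\frac{\sqrt\mu}{16},\qquad\text{and}\qquad F_\cS(\w)\ge\frac{16}{25}F(\w)\quad\text{for all }\w\in\Omega(\ba).
\end{align}
\end{thm}

Our main result follows by showing that SGD never leaves such a region.

\begin{thm}[After First Epoch]\label{thm:main}
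Let Assumption~\ref{ass:1} hold, let $\delta\in(0,1)$, and let $\rho$ be $(20R/\delta)$-admissible. Use the learning rate $\eta\le\mu/(LG^2)$ in the first epoch, and any deterministic rates $\eta_t\in(0,1/G^2]$ afterwards. Suppose that
\begin{align}\label{eq:n}
n\ge\max\left\{\frac{30}{\eta\mu}\log\frac{16R}{\rho\delta},\ \ 2048\,\kappa\log\frac{8\kappa}\delta\right\}.
\end{align}
Then with probability at least $1-\delta$, simultaneously for all $t\ge n$,
\begin{align}\label{eq:main}
F(\w_t)\le\frac L\mu F(\w_0)\exp\left(-\frac\mu2\sum_{s=0}^{t-1}\eta_s\right).
\end{align}
On the same event the iterates converge. If $\sum_t\eta_t=\infty$, their limit has population risk exactly zero.
\end{thm}

{\bf Remark.} The contraction rate in (\ref{eq:main}) is the one in the analysis of \citet{xu2021}, but their additive terms of order $1/n^2$ and $\eta$ are absent. Their schedule, with $\eta=\Theta(\log n/(\mu n))$ in the first epoch and $1/n^2$ afterwards, meets our conditions for all large $n$. Their algorithm therefore does not stop improving after $n$ epochs. A larger rate is much faster. With $\eta_t=1/G^2$ for $t\ge n$, risk $\varepsilon$ is reached within $2\kappa\log(LF(\w_0)/(\mu\varepsilon))$ further steps, up to rounding, and the same sample works for every $\varepsilon$. By Theorem~\ref{thm:first}(c), one-pass SGD can need $\Omega(\kappa\log(1/\varepsilon))$ \emph{examples}.

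\medskip
Finally, we show that the conditions on $\eta$ and $n$ are sharp. Let $\cC=\cC(\mu,L,G,R,\rho)$ be the class of problems $(f,\cP,\w_0)$, in any dimension, that satisfy Assumption~\ref{ass:1}, have $\phi(\w_0)\le R$, and for which $\rho$ is $\infty$-admissible. We say that $(\eta,n)$ \emph{succeeds} on $\cC$ if SGD with $n$ examples and constant learning rate $\eta$ has $\Pr(F(\w_t)\to0)\ge3/4$ on every problem in $\cC$.

\begin{thm}[Lower Bounds]\label{thm:lower}
There is a universal constant $C$ such that the following holds whenever $L\ge\mu$, $\kappa\ge C$ and $R\ge C\rho$. If $(\eta,n)$ succeeds on $\cC$, then
\[
\text{(a)}\ \ \eta\le\frac{C\mu}{LG^2},\qquad
\text{(b)}\ \ n>\frac1{2\eta\mu}\log\frac R{2\rho},\qquad
\text{(c)}\ \ n>(\lfloor\kappa\rfloor-1)\log\lfloor\kappa\rfloor .
\]
Consequently, the smallest $n$ for which some $(\eta,n)$ succeeds is given by (\ref{eq:threshold}).
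\end{thm}

{\bf Remark.} Bound (c) holds for every learning algorithm. In the example for (b), the first epoch always ends at a point of positive risk that is stationary for every training loss, so no later schedule or data order can help. In particular, the empirical risk is not PL in that example, and the dependence on $\rho$ in Theorem~\ref{thm:main} cannot be removed.

\section{Proofs}
We use two standard inequalities. Ville's inequality states that a non-negative supermartingale $(X_t)_{t\ge t_0}$ satisfies $\Pr(\sup_tX_t\ge c)\le\E[X_{t_0}]/c$ for $c>0$. The matrix Chernoff inequality \citep[Theorem 1.1 and Remark 5.3]{tropp2012} states that if $X_1,\dots,X_N$ are independent positive semidefinite $k\times k$ matrices with $\E[X_i]=I$ and $X_i\preceq KI$, then for $\epsilon\in(0,1)$,
\begin{align}\label{eq:chernoff}
\Pr\left(\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\epsilon)N\right)\le ke^{-\epsilon^2N/(2K)}.
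\end{align}

\subsection{Proof of Theorem~\ref{thm:first}}
(a) Consider a step from $\w$ to $\w^+$ with a fresh example, and take expectations conditional on the past. If $F(\w)=0$ the iterate does not move, so assume $F(\w)>0$. Smoothness, (\ref{eq:self}), the bound $\eta LG^2\le\mu$ and the PL condition give
\[
\E[F(\w^+)]\le F(\w)-\eta\|\nabla F(\w)\|^2+\eta^2LG^2F(\w)\le F(\w)-\frac\eta2\|\nabla F(\w)\|^2\le(1-\eta\mu)F(\w).
\]
This proves the first inequality in (\ref{eq:first}). Since $\|\nabla F\|\ge\mu\phi$, the middle bound also gives $\E[\phi(\w^+)^2]\le\phi(\w)^2-\eta\phi(\w)\|\nabla F(\w)\|$. By concavity of the square root,
\begin{align}\label{eq:phi}
\E[\phi(\w^+)]\le\phi(\w)-\frac\eta2\|\nabla F(\w)\|.
\end{align}
Let $\ba\in\W$ be determined by the past, and put $s=\|\w-\ba\|$. Multiplying $\sqrt{2F(\w)}\le\sqrt L\,s$ by $\sqrt{2F(\w)}\le\|\nabla F(\w)\|/\sqrt\mu$, and using $\eta G^2\le\mu/L\le\sqrt{\mu/L}$, we get $2\eta G^2F(\w)\le s\|\nabla F(\w)\|$. Therefore
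\[
\E\|\w^+-\ba\|^2\le s^2+2\eta s\|\nabla F(\w)\|+2\eta^2G^2F(\w)\le\Big(s+\frac{3\eta}2\|\nabla F(\w)\|\Big)^2 .
\]
Together with (\ref{eq:phi}), this shows that $\|\w_t-\bar\w_k\|+3\phi(\w_t)$ is a supermartingale for $k\le t\le n$. Its value at $t=k$ is at most $4\phi(\w_k)$, and $\E[\phi(\w_k)]\le Re^{-\eta\mu k/2}$ by the first inequality.

(b) By (\ref{eq:self}), each step has length at most $\eta G^2\Delta(\w_t)$. Hence $\Delta(\w_{t+1})\ge(1-\eta G^2)\Delta(\w_t)$, and the claim follows from (\ref{eq:qg}).

(c) Let $k=\lfloor\kappa\rfloor$, $f(\w;\x)=\langle\w,\x\rangle$ and $y=0$, with $\x$ uniform on the sphere of radius $\sqrt{k\mu}$ in $\R^k$. Then $F(\w)=\frac\mu2\|\w\|^2$ and Assumption~\ref{ass:1} holds. A step changes $\w_t$ only along the current input. So $F(\w_{t+1})\ge Y_tF(\w_t)$, where $Y_t$ is the squared sine of the angle between that input and $\w_t$. Given the past, $Y_t$ has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law, for which $\E[1/Y_t]=1+\frac1{k-3}$. Thus $\E[F(\w_0)/F(\w_t)]\le e^{t/(k-3)}$, and Markov's inequality completes the proof.

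\subsection{Proof of Theorem~\ref{thm:key}}
The variables $Y_i=\omega(\x_i)^2/(4G^2)$ are independent, lie in $[0,1]$, and have mean at most $p:=1/(4096\kappa)$. Since $\E[e^{Y_i}]\le e^{(e-1)p}$,
\[
\Pr\left(\|\omega\|_\cS>\frac{\sqrt\mu}{16}\right)=\Pr\Big(\sum_iY_i>4np\Big)\le e^{-2np}=e^{-n/(2048\kappa)}.
\]

Next, condition on $\z_1,\dots,\z_m$, so that $\ba$ is fixed. Put $\g(\x)=\nabla f(\ba;\x)$ and $\Sigma=\E_\x[\g(\x)\g(\x)^\top]$. Let $\bv$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. As $h\to0$, we have $r(\ba+h\bv;\z)/h\to\langle\g(\x),\bv\rangle$ and $\nabla f(\ba+h\bv;\x)\to\g(\x)$, and both quantities are bounded by $G$. Dominated convergence gives
\[
\frac{2F(\ba+h\bv)}{h^2}\to\lambda,\qquad\frac{\nabla F(\ba+h\bv)}h\to\Sigma\bv=\lambda\bv .
\]
The PL condition now yields $\lambda^2\ge\mu\lambda$, so every non-zero eigenvalue of $\Sigma$ is at least $\mu$. Since $\mathrm{tr}\,\Sigma\le G^2$, the range $V$ of $\Sigma$ has dimension at most $\kappa$. Moreover, $\g(\x)\in V$ almost surely.

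On $V$, the matrices $X_i=\Sigma^{-1/2}\g(\x_i)\g(\x_i)^\top\Sigma^{-1/2}$ with $m<i\le n$ are independent, have mean $I$, and satisfy $X_i\preceq\kappa I$. Apply (\ref{eq:chernoff}) with $N=n-m\ge0.9n$ and $\epsilon=0.1$. Except with probability $\kappa e^{-N/(200\kappa)}\le\kappa e^{-n/(2048\kappa)}$, we have $\sum_{i>m}\g(\x_i)\g(\x_i)^\top\succeq0.81\,n\Sigma$. (This is trivial if $V=\{0\}$.) The first $m$ examples add positive semidefinite terms, so
\begin{align}\label{eq:cov}
\|\langle\g,\bv\rangle\|_\cS\ge0.9\,\|\langle\g,\bv\rangle\|_\cP\qquad\text{for all }\bv\in\R^d .
\end{align}

Suppose now that $\|\ba-\w_0\|\le D$, that $\|\omega\|_\cS\le\sqrt\mu/16$, and that (\ref{eq:cov}) holds. Take $\w\in\Omega(\ba)$ and put $\bv=\w-\bar\w$. Integrating $\nabla f$ along the segment from $\bar\w$ to $\w$, which lies in $B(\ba,\rho)$, gives $|r(\w;\z)-\langle\g(\x),\bv\rangle|\le\omega(\x)\|\bv\|$. Also $\sqrt\mu\|\bv\|\le\|r(\w;\cdot)\|_\cP$ by (\ref{eq:qg}). Hence
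\begin{align*}
\|r(\w;\cdot)\|_\cS&\ge0.9\,\|\langle\g,\bv\rangle\|_\cP-\frac{\sqrt\mu}{16}\|\bv\|
\ge0.9\left(\|r(\w;\cdot)\|_\cP-\frac{\sqrt\mu}{32}\|\bv\|\right)-\frac{\sqrt\mu}{16}\|\bv\|\\
&\ge\left(0.9\cdot\frac{31}{32}-\frac1{16}\right)\|r(\w;\cdot)\|_\cP\ge\frac45\|r(\w;\cdot)\|_\cP .
\end{align*}
Squaring gives (\ref{eq:key}).

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
\paragraph{Choice of the region.} Set $D=20R/\delta$ and
\begin{align}\label{eq:m}
m=\left\lceil\frac2{\eta\mu}\log\frac{16R}{\rho\delta}\right\rceil,\qquad\ba=\bar\w_m,\qquad U(\w)=\|\w-\ba\|+\Delta(\w).
\end{align}
Since $\eta\mu\le1$ and $\rho\le R$, condition (\ref{eq:n}) gives $m\le n/10$. We have $\|\ba-\w_0\|\le\phi(\w_m)+\|\w_m-\bar\w_0\|+R$. By (\ref{eq:first}) with $k=0$, this has expectation at most $5R$, so $\Pr(\|\ba-\w_0\|>D)\le\delta/4$. Let $\cE$ be the event in Theorem~\ref{thm:key}. It depends only on $\cS$, and $\Pr(\cE)\ge1-\delta/2$ by (\ref{eq:n}). Applying (\ref{eq:first}) with $k=m$ and $t=n$ gives
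\begin{align}\label{eq:start}
\E[U(\w_n)]\le\frac{\rho\delta}4,\qquad\E[\Delta(\w_n)^2]\le\phi(\w_0)^2e^{-\eta\mu n}.
\end{align}

\paragraph{One step on reused data.} Let $t\ge n$, and suppose that $\cE$ holds and $\w=\w_t\in\Omega(\ba)$. Write $\E_t$ for the expectation over $i_t$ given $\cS$ and the earlier indices. Put $r_i=r(\w;\z_i)$ and $\rh=\|r(\w;\cdot)\|_\cS$. For $\bb\in\{\ba,\bar\w\}$, the segment from $\bb$ to $\w$ lies in $B(\ba,\rho)$ and $r(\bb;\z_i)=0$. Therefore
\[
|\langle\nabla f(\w;\x_i),\w-\bb\rangle-r_i|\le\omega(\x_i)\|\w-\bb\| .
\]
Expand (\ref{eq:sgd}), and use the Cauchy--Schwarz inequality, $\eta_tG^2\le1$ and (\ref{eq:key}). This gives
\begin{align}
\E_t\|\w_{t+1}-\bb\|^2&\le\|\w-\bb\|^2-2\eta_t\rh^2+2\eta_t\rh\,\|\omega\|_\cS\|\w-\bb\|+\eta_t^2G^2\rh^2\nonumber\\
&\le\|\w-\bb\|^2-\eta_t\rh^2+\frac{\eta_t\sqrt\mu}8\,\rh\,\|\w-\bb\|.\label{eq:step}
\end{align}
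By (\ref{eq:key}) and (\ref{eq:qg}), $\rh\ge\frac45\sqrt\mu\,\Delta(\w)$. Taking $\bb=\bar\w$ in (\ref{eq:step}) thus gives
\begin{align}\label{eq:contract}
\E_t[\Delta(\w_{t+1})^2]\le\Delta(\w)^2-\frac{27}{32}\eta_t\rh^2\le\left(1-\frac{\eta_t\mu}2\right)\Delta(\w)^2 .
\end{align}
Suppose that $\Delta(\w)>0$. Take square roots in the first inequality of (\ref{eq:contract}), and in (\ref{eq:step}) with $\bb=\ba$. By concavity,
\[
\E_t[\Delta(\w_{t+1})]\le\Delta(\w)-\frac{27\eta_t\rh^2}{64\Delta(\w)}\le\Delta(\w)-\frac{\eta_t\sqrt\mu\,\rh}4,\qquad
\E_t\|\w_{t+1}-\ba\|\le\|\w-\ba\|+\frac{\eta_t\sqrt\mu\,\rh}{16}.
\]
Adding these yields
\begin{align}\label{eq:U}
\E_t[U(\w_{t+1})]\le U(\w_t).
\end{align}
If $\Delta(\w)=0$, the iterate does not move and (\ref{eq:U}) holds as well.

\paragraph{All steps.} Let $\tau=\inf\{t\ge n:U(\w_t)>\rho\}$. By (\ref{eq:U}), the process $\mathbf 1_\cE\,U(\w_{t\wedge\tau})$, $t\ge n$, is a non-negative supermartingale. Ville's inequality and (\ref{eq:start}) give $\Pr(\cE,\ \tau<\infty)\le\delta/4$. By (\ref{eq:contract}),
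\[
M_t:=\mathbf 1_\cE\,\Delta(\w_{t\wedge\tau})^2\exp\Big(\frac\mu2\sum_{s=n}^{(t\wedge\tau)-1}\eta_s\Big),\qquad t\ge n,
\]
is also a non-negative supermartingale. Hence
\[
\Pr\Big(\sup_tM_t\ge\phi(\w_0)^2e^{-\eta\mu n/2}\Big)\le e^{-\eta\mu n/2}\le e^{-\eta\mu m/2}\le\frac\delta4 .
\]
So with probability at least $1-\delta$, the event $\cE$ holds, $\tau=\infty$, and
\[
\Delta(\w_t)^2\le\phi(\w_0)^2\exp\Big(-\frac\mu2\sum_{s<t}\eta_s\Big)\qquad\text{for all }t\ge n .
\]
The upper bound in (\ref{eq:qg}) now gives (\ref{eq:main}). Finally, $\|\w_{t+1}-\w_t\|\le\eta_tG^2\Delta(\w_t)$. Since $\eta_t\mu\le1$,
\[
\sum_t\eta_t\exp\Big(-\frac\mu4\sum_{s<t}\eta_s\Big)\le e^{1/4}\int_0^\infty e^{-\mu u/4}\,du<\infty .
\]
The path has finite length, so it converges. If $\sum_t\eta_t=\infty$, then $F$ vanishes at the limit by continuity.

\subsection{Proof of Theorem~\ref{thm:lower}}
For each condition we give a problem in $\cC$ on which SGD fails if the condition is violated. In all these problems the model is affine within distance $\rho$ of $\W$, so that $\omega=0$.

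\paragraph{Part (a).} Suppose first that $\eta\ge2/G^2$. Take $d=1$, $w_0=R$, $y=0$ and $f(w;x)=xw$, where $x=G$ with probability $1/\kappa$ and $x=0$ otherwise. Then $F(w)=\frac\mu2w^2$, and $|w_t|$ never decreases. So we may assume $\eta<2/G^2$ for the rest of the proof.

Now suppose that $\eta>C\mu/(LG^2)$. We construct a problem in $\R^3$ on which SGD walks around a polygon forever. Use cylindrical coordinates $\w=(s\cos\theta,s\sin\theta,u)$, and let $q=\sqrt{(s-1)^2+u^2}$. Fix a smooth function $\chi$ of $q$ with values in $[0,1]$, equal to $1$ for $q\le1/4$ and to $0$ for $q\ge1/2$. Define
\[
Z(\w)=(s-1)\sin\frac{\pi\chi}2+u\cos\frac{\pi\chi}2 .
\]
Then $Z$ is smooth on $\R^3$ and $|Z|\le q$. It equals $s-1$ for $q\le1/4$ and $u$ for $q\ge1/2$. In the $(s-1,u)$ plane, $Z$ is the second coordinate of the diffeomorphism that rotates each circle about the origin by the angle $\pi\chi/2$. Hence $\nabla Z$ never vanishes, and $\nu:=1/\min\|\nabla Z\|\in[1,\infty)$ is a universal constant.

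Let $M=\lfloor c\sqrt\kappa\rfloor$, where $c\le1/\nu$ is a small universal constant. We fix $c$ below and then take $C$ large, so that in particular $M\ge3$. Set
\[
\alpha=\frac{2\pi}M,\qquad\lambda=\frac{\nu\eta\mu R}{1-\cos\alpha},\qquad A=\frac{2\nu\lambda\cot(\alpha/2)}{RM}.
\]
Using $8/M^2\le1-\cos\alpha\le20/M^2$, $\eta G^2<2$ and $\cot(\alpha/2)\le M/\pi$, we get
\begin{align}\label{eq:lambda}
\frac{c^2\eta G^2R}{80}\le\lambda\le\frac R{2\nu},\qquad A\le\frac{2\nu\lambda}{\pi R}\le\frac1\pi .
\end{align}
Let $x$ be uniform on $\{-1,1\}$, let $y=0$, and define
\[
h(\w)=R+\nu\lambda Z(\w/\lambda),\qquad\psi(\w)=A\,\chi(\w/\lambda)\sin(M\theta),\qquad f(\w;x)=\sqrt\mu\,h(\w)\sqrt{1+x\psi(\w)} .
\]

We check that this problem lies in $\cC$. We have $F=\frac\mu2h^2$ and $\|\nabla h\|\ge1$, so the PL condition holds. Outside the solid torus $T=\{q(\w/\lambda)\le1/2\}$, the model is $f=\sqrt\mu(R+\nu u)$. On $T$ we have $|h-R|\le R/4$ and $|u|\le R/(4\nu)$. So $\W$ is the plane $u=-R/\nu$, and its distance from $T$ is at least $3R/(4\nu)$, which exceeds $\rho$ for large $C$. By (\ref{eq:lambda}),
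\[
\|\nabla h\|=O(1),\qquad\|\nabla^2h\|=O(1/\lambda),\qquad\|\nabla\psi\|=O(AM/\lambda)=O(M/R),
\]
where the last two quantities vanish outside $T$ and the implied constants do not depend on $c$ or $C$. It follows that $\|\nabla f\|=O(\sqrt\mu M)=O(cG)$, which is at most $G$ once $c$ is small. It also follows that $\|\nabla^2F\|=O(\mu R/\lambda)=O(\mu/(c^2\eta G^2))$, which is at most $L$ once $C$ is large.

Consider the regular $M$-gon with vertices $s=\lambda$, $u=0$, $\theta\in\alpha\mathbb Z$. Let $\be_s$ and $\be_\theta$ be the radial and angular unit vectors at a vertex $\w$. There $h=R$, $\nabla h=\nu\be_s$, $\psi=0$ and $\nabla\psi=(AM/\lambda)\be_\theta$. Since $\ell=\frac\mu2h^2(1+x\psi)$,
\[
\w-\eta\nabla\ell(\w;\z)=\lambda\be_s-\nu\eta\mu R\left(\be_s+x\cot\tfrac\alpha2\,\be_\theta\right)=\lambda\cos\alpha\,\be_s-x\lambda\sin\alpha\,\be_\theta .
\]
This is an adjacent vertex. Take $\w_0$ to be a vertex, so that $\phi(\w_0)=R$. Then $F(\w_t)=\mu R^2/2$ for all $t$, whatever the data.

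\paragraph{Part (b).} We have $\eta\mu<2/\kappa\le1/4$. Suppose that $n\le\frac1{2\eta\mu}\log\frac R{2\rho}$. Take $d=1$, $w_0=R$ and $y=0$, and let $x$ be uniform on $\{1,\dots,N\}$ with $N=2n$. Choose $\gamma_1,\dots,\gamma_N\in(\frac34,\frac54)$ with average $1$ such that the points
\[
p_k=R\prod_{x=1}^N(1-\eta\mu\gamma_x)^{k_x},\qquad k\in\mathbb Z_{\ge0}^N,\quad|k|:=\sum_xk_x\le n,
\]
are distinct. Such a choice exists. On the hyperplane $\sum_x\gamma_x=N$, the factors $1-\eta\mu\gamma_x$ are non-constant and pairwise non-proportional affine functions. By unique factorization the $p_k$ are distinct polynomials there, so a generic point separates them.

For $|k|=n$, let $J_k=\{x:k_x>0\}$ and set
\[
\beta_{k,x}=-2\gamma_x\quad(x\in J_k),\qquad\beta_{k,x}=\frac2{N-|J_k|}\sum_{j\in J_k}\gamma_j\quad(x\notin J_k).
\]
Then $\sum_x\beta_{k,x}=0$, and $|\beta_{k,x}|\le5/2$ because $|J_k|\le N/2$. Fix a smooth function $\zeta$ supported in $(-1,1)$ with $\zeta(0)=0$, $\zeta'(0)=1$ and $|\zeta'|\le1$. Take $\epsilon\le1/10$ so small that the intervals $[p_ke^{-\epsilon},p_ke^\epsilon]$, $|k|\le n$, are disjoint. Define
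\[
\psi_x(w)=\sum_{|k|=n}\beta_{k,x}\,\epsilon\,\zeta\left(\frac{\log(w/p_k)}\epsilon\right),\qquad f(w;x)=\sqrt\mu\,w\sqrt{\gamma_x+\psi_x(w)},
\]
with $\psi_x(w)=0$ for $w\le0$.

Since $\sum_x\psi_x=0$, we have $F(w)=\frac\mu2w^2$. The bounds $|\psi_x|\le1/4$ and $|w\psi_x'|\le5/2$ give $|f'|\le3\sqrt\mu\le G$. Every $p_k$ is at least $R(1-\frac54\eta\mu)^n\ge Re^{-2\eta\mu n}\ge2\rho$, so $f$ is linear on $[-\rho,\rho]$. The problem therefore lies in $\cC$. The derivative of the loss is
\[
\ell'(w;\z)=\mu w\left(\gamma_x+\psi_x(w)+\tfrac12w\psi_x'(w)\right).
\]
At $p_k$ with $|k|<n$, this equals $\mu\gamma_xp_k$. So the first epoch ends at $w_n=p_k$, where $k_x$ counts the occurrences of $x$ in the sample. At that point the derivative is $\mu p_k(\gamma_x+\beta_{k,x}/2)=0$ for every training example. SGD never moves again, although $F(w_n)>0$.

\paragraph{Part (c).} This is a coupon collector argument. Let $k=\lfloor\kappa\rfloor$, and let $\x$ be uniform on $\{\sqrt{k\mu}\,\be_j\}_{j\le k}\subset\R^k$. Take $f(\w;\x)=\langle\w,\x\rangle$, $y=\langle\w^\circ,\x\rangle$ and $\w_0=0$, with $\w^\circ$ drawn uniformly from $[0,R/\sqrt k]^k$. Then $F(\w)=\frac\mu2\|\w-\w^\circ\|^2$, and the problem lies in $\cC$. If a direction $\be_j$ is missing from the sample, then $w_j^\circ$ is still uniform given the sample and the entire run. In that case $\w_t\to\w^\circ$ has probability zero.

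Let $Y$ count the missing directions. If $n\le(k-1)\log k$, then $\E[Y]=k(1-1/k)^n\ge ke^{-n/(k-1)}\ge1$. Also
\[
\E[Y^2]=\E[Y]+k(k-1)(1-2/k)^n\le\E[Y]+\E[Y]^2 .
\]
Thus $\Pr(Y>0)\ge\E[Y]^2/\E[Y^2]\ge1/2$. For some fixed $\w^\circ$, the probability of success is therefore at most $1/2$.

\medskip
Parts (a), (b) and (c) together give the lower bound in (\ref{eq:threshold}). The upper bound is Theorem~\ref{thm:main} with $\delta=1/4$ and $\eta_t\equiv\mu/(LG^2)$.

\section{Conclusions}
For non-convex least squares with a PL population risk and zero optimal value, a fixed sample lets multi-pass SGD converge linearly to zero population risk. The first epoch selects a region in which the problem has low rank, and later epochs can reuse the data there indefinitely. For constant learning rate and confidence, the sample size (\ref{eq:threshold}) is necessary and sufficient. The condition $F_*=0$ is essential to the result, since noisy labels rule out exact recovery even for linear models. We have not determined the optimal dependence on the confidence level.

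\begin{thebibliography}{99}
\bibitem[Amir et~al.(2021)]{amir2021}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem[Bassily et~al.(2018)]{bassily2018}
R.~Bassily, M.~Belkin, and S.~Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
\bibitem[Karimi et~al.(2016)]{karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem[Kova\v{c}evi\'c et~al.(2026)]{kovacevic2026}
F.~Kova\v{c}evi\'c, H.~C. Ji, D.~Wu, M.~Soltanolkotabi, and M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
\bibitem[Lei and Ying(2021)]{lei2021}
Y.~Lei and Y.~Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In \emph{ICLR}, 2021.
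\bibitem[Li et~al.(2021)]{li2021}
S.~Li, P.~Tang, and Y.~Liu. Improved learning rates for stochastic optimization. arXiv:2107.08686, first version 2021.
\bibitem[Liu et~al.(2023)]{liu2023}
C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{ICML}, 2019.
\bibitem[Rebjock and Boumal(2024)]{rebjock2024}
Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, version of 2024.
\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
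\bibitem[Vansover-Hager et~al.(2025)]{vansover2025}
S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem[Vaswani et~al.(2019)]{vaswani2019}
S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.
\bibitem[Xu et~al.(2021)]{xu2021}
Y.~Xu, Q.~Qian, H.~Li, and R.~Jin. Why does multi-epoch training help? arXiv:2105.06015, 2021.
\bibitem[Zhang and Zhou(2019)]{zhang2019}
L.~Zhang and Z.-H. Zhou. Stochastic approximation of smooth and strongly convex functions: Beyond the $O(1/T)$ convergence rate. arXiv:1901.09344, 2019.
\bibitem[Zhang et~al.(2024)]{zhang2024}
Y.~Zhang, L.~Zhang, Z.~Zhang, and Z.~Bai. Local linear recovery guarantee of deep neural networks at overparameterization. arXiv:2406.18035, 2024.
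\bibitem[Zhu et~al.(2024)]{zhu2024}
B.~Zhu, S.~Li, M.~Yi, and Y.~Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.
\end{thebibliography}

\appendix
\section{Results for Other Data Orders}
Convergence to zero risk does not depend on the sampling scheme of the main text. We first consider sampling with replacement from the first step on.

\begin{thm}[Sampling with Replacement]\label{thm:replace}
Assume the conditions of Theorem~\ref{thm:main} with $\eta_t\equiv\eta$, but let all indices $i_0,i_1,\dots$ be independent and uniform. Suppose also that $n\ge m^2/\delta$, with $m$ as in (\ref{eq:m}). Then with probability at least $1-2\delta$, the bound (\ref{eq:main}) holds for all $t\ge m$.
\end{thm}

The second result covers random reshuffling and a fixed cyclic order. Its rate is slower, but it holds for all orders at once.

\begin{thm}[Arbitrary Permutations]\label{thm:perm}
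Let Assumption~\ref{ass:1} hold, let $\nabla f(\cdot;\x)$ be $H$-Lipschitz for all $\x$, and put $\rho=\min\{R,\sqrt\mu/(64H)\}$. Let $\eta_t\equiv\eta\le\mu/(LG^2)$, and let each epoch after the first visit the examples in an arbitrary permutation. Suppose that $\delta\in(0,1)$ and
\[
n\ge\max\left\{\frac{30}{\eta\mu}\log\frac{16\kappa R}{\rho\delta},\ \ 2048\,\kappa\log\frac{8\kappa}\delta\right\}.
\]
Then with probability at least $1-\delta$, for all choices of these permutations and all integers $K\ge1$,
\[
F(\w_{Kn})\le\frac{L\rho^2}2(1-\gamma)^{K-1},\qquad\text{where }\gamma=\frac1{16\kappa^2\eta\mu n}.
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:replace}}
The first $m$ indices are distinct with probability at least $1-m^2/(2n)\ge1-\delta$. Condition on any distinct values of them, and relabel the examples so that they are $1,\dots,m$. The examples remain independent with law $\cP$, and the later indices remain independent and uniform. So (\ref{eq:first}) holds for $k\le t\le m$, and Theorem~\ref{thm:key} applies to $\ba=\bar\w_m$. In place of (\ref{eq:start}) we have
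\[
\E[U(\w_m)]\le\frac{\rho\delta}4,\qquad\E[\Delta(\w_m)^2]\le\phi(\w_0)^2e^{-\eta\mu m}.
\]
Inequalities (\ref{eq:contract}) and (\ref{eq:U}) now apply from time $m$ on. Start the two supermartingales of Section~\ref{sec:proofmain} at time $m$, and use the level $\phi(\w_0)^2e^{-\eta\mu m/2}$ for the second. Since $e^{-\eta\mu m/2}\le\delta/4$, the same argument gives (\ref{eq:main}) for all $t\ge m$ with conditional probability at least $1-\delta$.

\subsection{Proof of Theorem~\ref{thm:perm}}
Let $m$ and $\ba$ be as in (\ref{eq:m}), and put $T=\eta\mu n\ge1$. We work on the event that (\ref{eq:key}) holds with $D=\infty$, that $\|\w_n-\ba\|\le\rho/2$, and that $\Delta(\w_n)\le\gamma\rho/10$. The first condition fails with probability at most $\delta/4$ by Theorem~\ref{thm:key}. By (\ref{eq:start}) and Markov's inequality, the second fails with probability at most $\delta/2$, and the third with probability at most
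\[
\frac{160\kappa^2R}\rho\,Te^{-T/2}\le\frac{320\kappa^2R}\rho\,e^{-T/4}\le\frac{320\kappa^2R}\rho\left(\frac{\rho\delta}{16\kappa R}\right)^7\le\frac\delta4 .
\]
The rest of the proof is deterministic.

Consider an epoch with iterates $\bu_0,\dots,\bu_n$, where $\bu_0\in\Omega(\ba)$ and $e_0:=\Delta(\bu_0)\le\gamma\rho/10$. Let $e_j=\|\bu_j-\bar\bu_0\|$. Let $r_j$ and $\g_j$ be the residual and the model gradient used at step $j$, and put $q^2=\frac1n\sum_jr_j^2$. Taylor's theorem gives $|r_j-\langle\g_j,\bu_j-\bar\bu_0\rangle|\le He_j^2/2$. Since $\eta G^2\le1$,
\[
e_{j+1}^2\le e_j^2-\eta r_j^2+\eta H|r_j|e_j^2\le e_j^2-\frac\eta2r_j^2+\frac\eta2H^2e_j^4 .
\]
We have $He_0\le\gamma\sqrt\mu/640$ and $T\gamma\le1/16$, so $2\eta nH^2e_0^2\le\gamma/16\le1$. By induction, $e_j^2\le e_0^2+2j\eta H^2e_0^4\le2e_0^2$ for $j\le n$. Summing over the epoch gives
\[
e_n^2\le\left(1+\frac\gamma{16}\right)e_0^2-\frac{\eta n}2q^2 .
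\]
Within the epoch the iterate moves by at most $\eta nGq$. So each $r_j$ differs from the residual of the same example at $\bu_0$ by at most $\eta nG^2q=\kappa Tq$. Every example is used exactly once, and so (\ref{eq:key}) and (\ref{eq:qg}) give
\[
\tfrac45\sqrt\mu\,e_0\le\|r(\bu_0;\cdot)\|_\cS\le(1+\kappa T)q\le2\kappa Tq .
\]
Thus $\frac{\eta n}2q^2\ge\frac{32}{25}\gamma e_0^2$. We conclude that
\[
\Delta(\bu_n)^2\le e_n^2\le(1-\gamma)\Delta(\bu_0)^2,\qquad\|\bu_n-\bu_0\|\le e_n+e_0\le2\Delta(\bu_0).
\]

We apply this to successive epochs, starting from $\w_n\in\Omega(\ba)$. If it applies to all epochs ending by time $Kn$, then $\Delta(\w_{Kn})\le\gamma\rho/10$ and
\[
\|\w_{Kn}-\ba\|+\Delta(\w_{Kn})\le\frac\rho2+2\Delta(\w_n)\sum_{k\ge0}(1-\gamma)^{k/2}+\Delta(\w_n)\le\frac\rho2+\frac{5\Delta(\w_n)}\gamma\le\rho .
\]
So the next epoch also starts in $\Omega(\ba)$, and the induction continues. Hence $\Delta(\w_{Kn})^2\le(1-\gamma)^{K-1}\rho^2$ for all $K\ge1$, and (\ref{eq:qg}) completes the proof.

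\end{document}
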